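# Optimal and Near-Optimal Ad Allocation in Budgeted Social Advertising

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeted social advertising problem, a platform assigns seed users to advertisers under individual and overall attention limits. It earns revenue up to each advertiser's budget and is penalized for engagements delivered beyond it. Tang and Yuan gave a 1/4-approximation, assuming that no single seed reaches a budget. We give a randomized algorithm that uses value oracles for the influence functions and needs no assumption on the budgets. Its expected ratio is 0.595 on every instance. For any fixed $\varepsilon>0$, the ratio is $1-1/e-\varepsilon$ if every candidate seed may be shown at least two ads. A second algorithm achieves $1-1/e-\varepsilon$ under arbitrary attention limits if no single seed is worth more than a $1/e$ fraction of a budget. In both special cases the constant $1-1/e$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

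*"Half the money I spend on advertising is wasted; the trouble is I don't know which half."* – attributed to John Wanamaker

## 1. Introduction

A promoted post is shown to a few seed users and then spreads through their social ties. The advertiser pays for each engagement until its budget runs out, and further engagements are free. A platform that regularly over-delivers therefore invites advertisers to understate their budgets. It must also limit the number of promoted posts shown to each user and to the network as a whole.

Aslay et al. (2015) measured an allocation by its *regret*, the total distance between delivered values and budgets. They showed that minimum regret is NP-hard to approximate within any factor. Tang and Yuan (2016) maximized total budget minus regret instead. They greedily maximize revenue and then discard a seed from advertisers who overshoot. This gives a 1/4-approximation when each budget takes at least two seeds to reach.

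We know of no better published ratio for this objective. Lakhotia and Kempe (2019) obtain $1-1/e$ for revenue alone, without the penalty. Following their algorithm by a more careful discarding step gives $\frac23(1-1/e)\approx0.42$ under Tang and Yuan's assumption. That step can really lose a third of the revenue, as two additive seeds each worth $2/3$ of a budget show.

**Our Results:** We prove the following ratios, in expectation and with value oracles.

| Instances | Ratio | Theorem |
|---|---|---|
| All | $1-\frac{2}{3\sqrt e}-\varepsilon\approx 0.5956-\varepsilon$ | 2 |
| Every individual attention limit is at least 2 | $1-1/e-\varepsilon$ | 2 |
| No seed is worth more than $1/e$ of a budget | $1-1/e-\varepsilon$ | 3 |

The last two rows match the known hardness bound. The first leaves a gap between 0.595 and $1-1/e\approx0.632$, which we do not close.

For Theorem 2 we replace each advertiser's utility by a maximum of polynomially many submodular functions. Each advertiser draws one of them at random. An identity (Lemma 5) splits the resulting value into one term per advertiser and user, and a proportional rule (Lemma 3) shares each user's attention among the competing terms.

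Several ingredients come from earlier work:

- Enumerating the most valuable elements is standard (Sviridenko 2004).
- Charging items their marginal contributions and resolving contention item by item comes from welfare maximization with demand queries (Feige and Vondrák 2010).
- Lemma 5 is a per-user refinement of the Poisson-clock argument that Calinescu et al. (2007) applied to the inequalities of Nemhauser and Wolsey (1981).
- Buchbinder, Naor and Wajc (2025) use a failed rounding to find a violated inequality of this kind. We follow their idea, with gradient steps in place of cutting planes.

Section 5 credits the sources of Theorem 3.

## 2. Preliminaries

### 2.1 Matroid

Partition a finite set into blocks, and put integer capacities on the blocks and on the whole set. The subsets that respect all capacities form a *truncated partition matroid*. Its polytope consists of the vectors with entries in $[0,1]$ that respect the same capacities. Given nonnegative weights, the *weighted rank* of a set is the largest weight of an independent subset. It is submodular and is computed by the greedy algorithm.

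### 2.2 Submodular function

Write $g(v\mid S)=g(S\cup\{v\})-g(S)$. A monotone function $g$ is submodular if $g(v\mid S)$ is nonincreasing in $S$. All our submodular functions are monotone and vanish on $\emptyset$.

The *multilinear extension* is $G(q)=\mathbb E\,g(S)$, where $S$ contains each $v$ independently with probability $q_v$. Its first derivatives are nonnegative and its mixed second derivatives are nonpositive. Given $q$ in a matroid polytope, randomized pipage rounding finds in polynomial time an independent set of expected value at least $G(q)$ (Calinescu et al. 2011).

### 2.3 Propagation Model

Let $\sigma_i(S)$ be the expected number of engagements with ad $i$ under seed set $S$, and let $\alpha_i$ be the price of an engagement. In the topic-aware independent cascade model, $f_i=\alpha_i\sigma_i$ is monotone and submodular (Kempe et al. 2003). We use no other property of the model. Like Tang and Yuan, we assume that $f_i$ can be evaluated. We ignore numerical errors in real arithmetic.

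### 2.4 Poisson sampling and gradient ascent

Let the multiset $\Pi$ contain an independent $\mathrm{Poisson}(y_c)$ number of copies of each element $c$ of a finite set. For bounded $h$, the Mecke equation and the Poincaré inequality (Last and Penrose 2017) state that

$$\mathbb E\sum_{c\in\Pi}h(c,\Pi)=\sum_c y_c\,\mathbb E\,h(c,\Pi+c),\tag{1}$$

$$\operatorname{Var}h(\Pi)\le\sum_c y_c\,\mathbb E\big[(h(\Pi+c)-h(\Pi))^2\big].\tag{2}$$

Let $P$ be a polytope of diameter at most $D$, and let $L_1,\dots,L_J$ be linear functions with gradients of norm at most $\Gamma$. They may be chosen adaptively. Start from $z_1\in P$, and let $z_{k+1}$ be the Euclidean projection of $z_k+\frac{D}{\Gamma\sqrt J}\nabla L_k$ onto $P$. Then every $z^*\in P$ satisfies (Zinkevich 2003)

$$\frac1J\sum_k L_k(z_k)\ge\frac1J\sum_kL_k(z^*)-\frac{D\Gamma}{\sqrt J}.\tag{3}$$

## 3. Problem Statement

There are $m$ advertisers with budgets $B_i>0$, and a set $\mathcal V$ of $n$ candidate seeds. User $v$ has an integer attention limit $\kappa_v\ge1$; users with limit zero are not candidates. The overall limit is an integer $K\ge1$. The utility of advertiser $i$ is

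$$U_i(S)=B_i-|f_i(S)-B_i|=\min\{f_i(S),\,2B_i-f_i(S)\}.$$

> **P.1:** Maximize $U(\mathcal S)=\sum_iU_i(S_i)$ over $\mathcal S=(S_1,\dots,S_m)$ subject to
>
> **C1:** each user $v$ lies in at most $\kappa_v$ of the sets;
>
> **C2:** $\sum_i|S_i|\le K$.

Let OPT be the optimal value. Constraints C1 and C2 define a truncated partition matroid on advertiser–user pairs. The following known bound applies to both of our special cases.

**Theorem 1** (Feige 1998, Kempe et al. 2003). *For every $\varepsilon>0$, it is NP-hard to approximate P.1 within $1-1/e+\varepsilon$, even if $\kappa_v\ge2$ and $f_i(\{v\})\le B_i/e$ for all $i,v$.*

*Proof:* Given an instance of maximum $k$-coverage, create one node per set and $M$ nodes per element. Add arcs of probability one from each set to the nodes of its elements. Take one advertiser, with $\alpha_1=1$, $B_1=3n$, $\kappa_v=2$ and $K=k$. The utility of a feasible seed set is within $k$ of $M$ times the coverage of its set nodes. For $M$ a large multiple of $k/\varepsilon$, the claim follows from Feige's $1-1/e$ threshold for maximum coverage. $\square$

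## 4. Budgeted Social Advertising Problem

Fix $\varepsilon\in(0,1/2)$ and let $\delta=\varepsilon/10$. Define

$$\gamma_1=1-\frac2{3\sqrt e},\qquad \gamma_\kappa=1-\frac1e\quad(\kappa\ge2),\qquad \gamma=\min_v\gamma_{\kappa_v}.$$

### 4.1 Submodular surrogates

The utility $U_i$ is neither monotone nor submodular. We first replace it by a list of functions that are both.

**Lemma 1.** *For each advertiser $i$ one can construct a list $(g_c)_{c\in\mathcal C_i}$ of $(n+1)^{O(1/\delta^2)}$ monotone submodular functions, called surrogates, with the following properties.*

*(a) Given $c\in\mathcal C_i$ and $S$, one can find $S'\subseteq S$ with $U_i(S')\ge g_c(S)$ in polynomial time.*

*(b) There are a feasible allocation $(O_i)$ and surrogates $c_i^*\in\mathcal C_i$ with $\sum_ig_{c_i^*}(O_i)\ge(1-2\delta)\mathrm{OPT}$.*

*Proof:* We drop the index $i$. For each user $v$, include the function that equals $\max\{0,U(\{v\})\}$ on sets containing $v$ and zero elsewhere. These functions clearly satisfy (a). For each $C\subseteq\mathcal V$ with $|C|\le2/\delta^2$, also include $g_C(S)=\min\{f(S\cap A_C),\beta_C\}$, where

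$$A_C=\{v:f(v\mid C)\le\delta^2B\},\qquad \beta_C=\max\big\{0,\ \min\{B,2B-f(C)\}-\delta B\big\}.$$

(a) If $\beta_C=0$, return $\emptyset$. If $f(S\cap A_C)\le B$, return $S\cap A_C$. Otherwise find an inclusion-minimal $T\subseteq S\cap A_C$ with $f(T)>B$.

- *Case 1: $|T|\ge1/\delta$.* By submodularity, $\sum_{v\in T}f(v\mid T\setminus\{v\})\le f(T)$. So some $v\in T$ has $B\ge f(T\setminus\{v\})\ge(1-\delta)B\ge\beta_C$. Return $T\setminus\{v\}$.
- *Case 2: $|T|<1/\delta$.* Then $f(T)\le f(C)+\delta B$, so $U(T)=2B-f(T)\ge\beta_C$. Return $T$.

(b) Take an optimal allocation with the fewest seeds, and let $O$ be one of its sets. Every proper subset of $O$ has strictly smaller utility. If $|O|\le1$, a function of the first kind has value $U(O)$ on $O$.

Otherwise $U(O)>0$, so $f(O)<2B$. Build $C\subseteq O$ by adding elements of marginal value above $\delta^2B$ for as long as possible. Then $|C|\le2/\delta^2$ and $O\subseteq A_C$. If $f(O)\le B$, then $g_C(O)=\min\{f(O),(1-\delta)B\}\ge(1-\delta)U(O)$.

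Suppose that $f(O)>B$. Some $v\in O$ has $f(O\setminus\{v\})\ge f(O)/2>B/2$. Also $f(O\setminus\{v\})\le B$, since otherwise removing $v$ would not lower the utility. Hence $U(O)>B/2$, and

$$g_C(O)=\beta_C\ge U(O)-\delta B\ge(1-2\delta)U(O).\qquad\square$$

If all surrogates vanish, then $\mathrm{OPT}=0$. Otherwise we rescale so that $\max_{c,v}g_c(\{v\})=1$. Then $g_c\le n$, and $\mathrm{OPT}\ge1$ by (a). We regard the lists $\mathcal C_i$ as disjoint.

### 4.2 The attention sharing problem

Call advertiser $i$ *heavy* if $|O_i|>\delta^5K$, and *light* otherwise. We use the same words for its surrogates. There are at most $\delta^{-5}$ heavy advertisers. We guess them together with their surrogates $c_i^*$, and delete their other surrogates.

Let $P$ be the polytope of points $z=(y,x,w)$ satisfying

$$\sum_{c\in\mathcal C_i}y_c=1\quad\text{for all }i,\qquad 0\le w_{cv}\le x_{cv}\le y_c\quad\text{for all }c,v,$$

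$$\sum_cx_{cv}\le\kappa_v\quad\text{for all }v,\qquad\sum_{c,v}x_{cv}\le K,\qquad\sum_vx_{cv}\le\delta^5Ky_c\quad\text{for light }c.$$

Here $y$ selects surrogates, $x$ selects seeds, and $w$ records the value claimed for each seed. Write $w(z)=\sum_{c,v}w_{cv}$. For $S,T\subseteq\mathcal V$, define the linear function

$$\ell_{c,S,T}(z)=y_c\,g_c(S)+\sum_{v\in T}\big(x_{cv}\,g_c(v\mid S)-w_{cv}\big).$$

**Lemma 2.** *For the correct guess, some $z^*\in P$ has $w(z^*)\ge(1-2\delta)\mathrm{OPT}$ and $\ell_{c,S,T}(z^*)\ge0$ for all $c,S,T$.*

*Proof:* Order the users. For $c=c_i^*$, set $y_c=1$, and for $v\in O_i$ set $x_{cv}=1$ and $w_{cv}=g_c(v\mid\{u\in O_i:u<v\})$. Set all other variables to zero. This point lies in $P$, and $w(z^*)=\sum_ig_{c_i^*}(O_i)$. For $c=c_i^*$, submodularity and monotonicity give

$$\sum_{v\in T}w_{cv}\le g_c(T\cap O_i)\le g_c(S)+\sum_{v\in T\cap O_i}g_c(v\mid S).$$

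For every other $c$, the function $\ell_{c,S,T}$ vanishes at $z^*$. $\square$

Now fix any $z\in P$. For $y_c>0$, put $X_{cv}=x_{cv}/y_c$ and $W_{cv}=w_{cv}/y_c$. For $x\in(0,1]$, let

$$\phi(x,q)=1-(1-q)^{1/x},$$

which is increasing and concave in $q\in[0,1]$.

Let $R$ be a multiset of surrogates with $y_c>0$. In the following problem each copy has its own variables. Pairs with $X_{cv}=0$ are omitted and receive $q_{cv}=0$.

> **SHARE($R$):** Maximize $\sum_{c\in R}\sum_vW_{cv}\,\phi(X_{cv},q_{cv})$ subject to
>
> $0\le q_{cv}\le1$, $\quad\sum_{c\in R}q_{cv}\le\kappa_v$ for all $v$, $\quad\sum_{c\in R}\sum_vq_{cv}\le K$.

Let $\Phi(R)$ be its optimal value. The next lemma analyzes a sharing rule at a single user. Define

$$a_1(x)=\frac{3x}{3-x},\qquad a_\kappa(x)=x\quad(\kappa\ge2).$$

**Lemma 3.** *Let $\kappa$ be a positive integer, let $a=a_\kappa$, and let $\Pi$ be as in Section 2.4. Suppose that $X_c\in[0,1]$ and $d\ge0$ satisfy $d+\sum_cy_cX_c=\kappa$. Put $Z=d+\sum_{c\in\Pi}a(X_c)$. With the convention $1/0=\infty$:*

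*(a) $\mathbb E[\kappa/Z]\ge1$;*

*(b) $\mathbb E\,\phi\big(x,\min\{1,\tfrac{\kappa a(x)}{Z+a(x)}\}\big)\ge\gamma_\kappa$ for every $x\in(0,1]$;*

*(c) $\mathbb E[1-e^{-\kappa/Z}]\ge\gamma_\kappa$.*

*Proof:* Part (c) follows from (b) by bounded convergence as $x\to0$. For (a) and (b) we use the elementary inequality

$$-\ln(1-s)\ge\frac{2s}{2-s}\qquad(0\le s<1).\tag{4}$$

*Case 1: $\kappa\ge2$.* Here $\mathbb EZ=\kappa$, so (a) is Jensen's inequality. Let $q$ be the second argument of $\phi$ in (b). If $q<1$, then $Z>0$, and (4) gives

$$-\frac{\ln(1-q)}x\ge\frac{2\kappa}{2Z+(2-\kappa)x}\ge\frac\kappa Z.$$

Since $\theta e^{-\theta}\le1/e$, we get $(1-q)^{1/x}\le e^{-\kappa/Z}\le Z/(e\kappa)$. This bound also holds if $q=1$. Taking expectations proves (b).

*Case 2: $\kappa=1$.* We first show that

$$\mu:=\mathbb E\frac1{Z+b}\ge\frac1{1+b}\qquad(0<b\le2).\tag{5}$$

Write $a_c=a(X_c)$, so that $X_c=3a_c/(3+a_c)$. Apply (1), and then Jensen's inequality to the concave function $t\mapsto a_ct/(1+a_ct)$:

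$$1-b\mu=\mathbb E\frac Z{Z+b}=d\mu+\sum_cy_c\,\mathbb E\frac{a_c}{Z+b+a_c}\le d\mu+\sum_cy_c\frac{a_c\mu}{1+a_c\mu}.$$

Suppose that $\mu<1/(1+b)$. Then the left side exceeds $1/(1+b)$. Because $1+b\le3$, we also have

$$\frac{a_c\mu}{1+a_c\mu}\le\frac{a_c}{1+b+a_c}\le\frac{X_c}{1+b},$$

so the right side is at most $1/(1+b)$. This contradiction proves (5), and letting $b\to0$ gives (a).

Put $u=Z/(Z+2)$ and $r=a(x)/2=3x/(6-2x)$. By (5) with $b=2$, we have $\mathbb Eu\le1/3$. Part (b) asserts that $\mathbb Eh\le2/(3\sqrt e)$, where

$$h=\Big(\frac Z{Z+a(x)}\Big)^{1/x}=\Big(\frac u{r+(1-r)u}\Big)^{1/x}.$$

*Case 2.1: $x\le3/4$.* The weighted AM–GM inequality gives $r+(1-r)u\ge(r/x)^x\big((1-r)u/(1-x)\big)^{1-x}$. Thus $h\le2\lambda u$, where

$$\lambda=\frac{x}{2r}\Big(\frac{1-x}{1-r}\Big)^{\frac{1-x}x}=\Big(1-\frac x3\Big)\Big(1-\frac{x(3-2x)}{6-5x}\Big)^{\frac{1-x}x}.$$

Applying (4) to both factors,

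$$-\ln\lambda\ge\frac{2x}{6-x}+\frac{2(1-x)(3-2x)}{12-13x+2x^2}=\frac12+\frac{x\,(x^2-\frac92x+3)}{(6-x)(12-13x+2x^2)}\ge\frac12.$$

Hence $\mathbb Eh\le2e^{-1/2}/3$.

*Case 2.2: $x>3/4$.* Let $p=3r/(1+2r)=9x/(6+4x)$, and note that $p\le x$. By AM–GM,

$$r+(1-r)u=\tfrac{1+2r}3\big(p+(1-p)\,3u\big)\ge\tfrac{1+2r}3(3u)^{1-p}.$$

So $h\le(1+2r)^{-1/x}(3u)^{p/x}$, and Jensen's inequality gives $\mathbb Eh\le(1+2r)^{-1/x}$.

The function $\ln(1+2r)=\ln\frac{3+2x}{3-x}$ equals $\ln2$ at $x=3/4$. Its derivative is $\frac9{(3+2x)(3-x)}\ge\frac89$. Therefore

$$\frac{\ln(1+2r)}x\ge\frac89+\frac{\ln2-2/3}x\ge\ln2+\frac29>0.91>\ln\frac{3\sqrt e}2.\qquad\square$$

We now combine the users and enforce the overall limit $K$.

**Lemma 4.** *Let each advertiser $i$ independently draw $c_i\in\mathcal C_i$ with probabilities $y_c$, and let $R=\{c_1,\dots,c_m\}$. Then $\mathbb E\,\Phi(R)\ge(\gamma-6\delta)\,w(z)$. Moreover, SHARE($R$) can be solved within additive error $\delta$ in polynomial time.*

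*Proof:* *Step 1: $\Phi$ is computable and submodular.* Cut the range of each variable into $M$ equal pieces. Weight each piece by the corresponding increment of the objective. By concavity, these weights are nonincreasing along each variable.

The optimum over the grid is therefore the weighted rank of the pieces belonging to $R$, in the truncated partition matroid with capacities $M\kappa_v$ and $MK$. It is submodular in $R$ and can be found greedily. Each term of the objective is 1-Lipschitz because $W_{cv}\le X_{cv}$, so the grid loses at most $|R|n/M$. Taking $M=\lceil mn/\delta\rceil$ proves the computational claim. Letting $M\to\infty$ shows that $\Phi$ is submodular.

*Step 2: passing to Poisson sampling.* For a light advertiser $i$, let $\Pi_i$ contain an independent $\mathrm{Poisson}(y_c)$ number of copies of each $c\in\mathcal C_i$. For any fixed multiset $R'$, submodularity gives

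$$\mathbb E\,\Phi(R'+\Pi_i)\le\Phi(R')+\sum_{c\in\mathcal C_i}y_c\big(\Phi(R'+c)-\Phi(R')\big)=\mathbb E\,\Phi(R'+c_i).$$

Let $H$ be the set of heavy surrogates, and let $\Pi=\sum_i\Pi_i$. Replacing the light draws one at a time gives $\mathbb E\,\Phi(R)\ge\mathbb E\,\Phi(H+\Pi)$.

*Step 3: proportional shares.* For each user $v$, let

$$s_v=\kappa_v-\sum_cx_{cv},\qquad Z_v=s_v+\sum_{c\in H}X_{cv}+\sum_{c\in\Pi}a_{\kappa_v}(X_{cv}).$$

Heavy surrogates have $y_c=1$, so Lemma 3 applies to $Z_v$. For $X_{cv}>0$, set

$$q_{cv}=\min\Big\{1,\frac{\kappa_vX_{cv}}{Z_v}\Big\}\quad(c\in H),\qquad q_{cv}=\min\Big\{1,\frac{\kappa_va_{\kappa_v}(X_{cv})}{Z_v}\Big\}\quad(c\in\Pi).$$

Let $Y_v=\kappa_v$ if $s_v<\delta\kappa_v$, and $Y_v=\kappa_v(1-s_v/Z_v)$ otherwise. In both cases $\sum_cq_{cv}\le Y_v\le\kappa_v$.

*Step 4: the overall limit.* Let $Y(\Pi)=\sum_vY_v$. The definition of $Y_v$ and Lemma 3(a) give $\mathbb EY_v\le(\kappa_v-s_v)/(1-\delta)$. Hence $\mathbb EY\le(1+2\delta)K$.

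On the range $Z_v\ge s_v$, the quantity $Y_v$ is a $(1/\delta)$-Lipschitz function of $Z_v$. Also $a_\kappa(x)\le3x/2$. So adding a copy of a light $c$ changes $Y$ by at most

$$D_c=\frac3{2\delta}\sum_vX_{cv}\le\frac32\delta^4K\le\delta K.$$

By (2),

$$\operatorname{Var}Y\le\sum_{c\text{ light}}y_cD_c^2\le\frac32\delta^4K\cdot\frac{3K}{2\delta}\le3\delta^3K^2.$$

Chebyshev's inequality gives $Y(\Pi)\le(1+3\delta)K$ with probability at least $1-3\delta$. On that event, $Y(\Pi+c)\le(1+4\delta)K$ for every light $c$.

*Step 5: the value.* Use the solution $q/(1+4\delta)$ if $Y(\Pi)\le(1+4\delta)K$, and the zero solution otherwise. This is feasible for SHARE($H+\Pi$). By concavity, scaling loses at most a factor $1+4\delta$.

Take a light $c$ and a user $v$ with $X_{cv}>0$, and write $a=a_{\kappa_v}(X_{cv})$. By (1), the copies of $c$ contribute at $v$, in expectation, at least

$$\frac{y_cW_{cv}}{1+4\delta}\;\mathbb E\Big[\phi\Big(X_{cv},\min\Big\{1,\frac{\kappa_va}{Z_v+a}\Big\}\Big)\,\mathbf 1\{Y(\Pi+c)\le(1+4\delta)K\}\Big].$$

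By Lemma 3(b), Step 4 and $\phi\le1$, this is at least $w_{cv}(\gamma-3\delta)/(1+4\delta)\ge(\gamma-6\delta)w_{cv}$.

For heavy $c$ we have $\phi(X_{cv},q_{cv})\ge1-e^{-\kappa_v/Z_v}$, so Lemma 3(c) and Step 4 give the same bound. Summing over $c$ and $v$ completes the proof. $\square$

### 4.3 The algorithm

The objective of SHARE depends on the claimed values $w$, which may be overstated. The next lemma expresses its difference from the true value exactly, in terms of the functions $\ell$.

**Lemma 5.** *Fix $c$ with $y_c>0$, and fix $q\in[0,1]^{\mathcal V}$ with $q_v=0$ whenever $X_{cv}=0$. Draw $t$ from the exponential distribution with mean one, and put*

$$p_v(t)=\max\{0,\ 1-(1-q_v)e^{X_{cv}t}\},\qquad T=\{v:p_v(t)>0\}.$$

*Given $t$, let $S$ contain each $v$ independently with probability $p_v(t)$. Then the multilinear extension $G_c$ of $g_c$ satisfies*

$$G_c(q)=\sum_{v:X_{cv}>0}W_{cv}\,\phi(X_{cv},q_v)+\frac1{y_c}\,\mathbb E\,\ell_{c,S,T}(z).$$

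*Proof:* The function $h(t)=G_c(p(t))$ is bounded, Lipschitz and piecewise smooth. While $p_v>0$, we have $p_v'=-X_{cv}(1-p_v)$. Multilinearity gives $(1-p_v)\,\partial_vG_c(p)=\mathbb E[g_c(v\mid S)\mid t]$. Therefore

$$G_c(q)=h(0)=\int_0^\infty e^{-t}\big(h(t)-h'(t)\big)\,dt=\mathbb E\Big[g_c(S)+\sum_{v\in T}X_{cv}\,g_c(v\mid S)\Big].$$

For $X_{cv}>0$, we have $\Pr[v\in T]=\Pr[e^{-t}>(1-q_v)^{1/X_{cv}}]=\phi(X_{cv},q_v)$. Adding and subtracting $\mathbb E\sum_{v\in T}W_{cv}$ proves the identity. $\square$

> **Algorithm 1: Round (subroutine).** Input: $z\in P$.
>
> 1. Each advertiser $i$ independently draws $c_i$ with probabilities $y_c$.
> 2. Solve SHARE($\{c_1,\dots,c_m\}$) within additive error $\delta$, obtaining $q$.
> 3. Pipage-round $q$ to an allocation $(S_i)$ satisfying C1 and C2.
> 4. Return the subsets given by Lemma 1(a) for the pairs $(c_i,S_i)$.

> **Algorithm 2: Allocate-P.1.** For each guess of the heavy advertisers and their surrogates, let $N$ be the number of variables of $P$, and let $J=\lceil(nN/\delta)^2\rceil$. Choose any $z_1\in P$. For $k=1,\dots,J$:
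>
> 1. Run Algorithm 1 on $z_k$ and record its output $\mathcal S^k$.
> 2. For each $c$ with $y_c>0$ at $z_k$, rerun steps 1–2 of Algorithm 1 with the owner of $c$ forced to draw $c$. Draw $(S_c,T_c)$ from the resulting vector $(q_{cv})_v$ as in Lemma 5.
> 3. Let $L_k(z)=(\gamma-6\delta)\,w(z)+\sum_c\ell_{c,S_c,T_c}(z)$, summing over the same $c$.
> 4. Let $z_{k+1}$ be the projection of $z_k+\nabla L_k/(n\sqrt J)$ onto $P$.
>
> Return the best allocation recorded under any guess.

**Theorem 2.** *For every fixed $\varepsilon\in(0,1/2)$, Algorithm 2 runs in polynomial time given value oracles for the $f_i$, and always satisfies C1 and C2. On every instance of P.1, its output satisfies*

$$\mathbb E\,U(\mathcal S)\ge\Big(1-\frac2{3\sqrt e}-\varepsilon\Big)\mathrm{OPT}.$$

*If $\kappa_v\ge2$ for all $v\in\mathcal V$, then $\mathbb E\,U(\mathcal S)\ge(1-1/e-\varepsilon)\,\mathrm{OPT}$.*

*Proof:* There are $(m+n)^{O(\varepsilon^{-7})}$ guesses. Both $N$ and $J$ are polynomial, and each projection is a convex quadratic program. The output is feasible because step 4 of Algorithm 1 only removes seeds.

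Consider the correct guess, and condition on $z_k$. By Lemma 1(a) and pipage rounding,

$$\mathbb E\,U(\mathcal S^k)\ge\sum_{c:y_c>0}y_c\,\mathbb E\big[G_c((q_{cv})_v)\mid c\text{ is drawn}\big].$$

By Lemma 5, the right side is the expected SHARE objective at $q$ plus $\sum_c\mathbb E\,\ell_{c,S_c,T_c}(z_k)$. Lemma 4 then gives

$$\mathbb E[U(\mathcal S^k)\mid z_k]\ge\mathbb E[L_k(z_k)\mid z_k]-\delta.\tag{6}$$

By Lemma 2, $L_k(z^*)\ge(\gamma-6\delta)(1-2\delta)\mathrm{OPT}$ for every outcome of the random choices. We have $P\subseteq[0,1]^N$, and all coefficients of $L_k$ lie in $[-n,n]$. So (3) applies with $D=\sqrt N$ and $\Gamma=n\sqrt N$, and its error term is at most $\delta$. Averaging (6) over $k$ and using $\mathrm{OPT}\ge1$,

$$\mathbb E\max_kU(\mathcal S^k)\ge(\gamma-6\delta)(1-2\delta)\mathrm{OPT}-2\delta\ge(\gamma-10\delta)\mathrm{OPT}=(\gamma-\varepsilon)\mathrm{OPT}.\qquad\square$$

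## 5. Budgeted Social Advertising with Small Seeds

We now allow arbitrary attention limits and assume that $f_i(\{v\})\le B_i/e$ for all $i,v$. Write $\rho=1-1/e$. Let REV be the maximum of $\sum_i\min\{f_i(S_i),B_i\}$ under C1 and C2. Clearly $\mathrm{REV}\ge\mathrm{OPT}$.

The idea is that ratio $\rho$ never requires giving an advertiser more than $\rho B_i$. This leaves room for one more seed within the budget, so it suffices to round with an error of one seed.

The fractional step adapts the multi-objective continuous greedy algorithm of Chekuri, Vondrák and Zenklusen (2010). The rounding uses the cycle and path moves of Gandhi et al. (2006), weighted by marginal values. Cancelling cycles at the cost of one item per agent is also known in fair division (Chekuri et al. 2024).

We may assume that $\kappa_v\le m$ and $K\le\nu:=\sum_v\kappa_v$. Replace each user $v$ by $\kappa_v$ *slots*, and evaluate $f_i$ on a set of slots through the underlying users. This preserves monotonicity and submodularity. Let $F_i$ be the multilinear extension, and let

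$$Q=\Big\{x\ge0:\ \sum_ix_{is}\le1\text{ for each slot }s,\ \ \sum_{i,s}x_{is}\le K\Big\}.$$

Excluding the trivial case in which all $f_i$ vanish, rescale so that $\max_{i,v}f_i(\{v\})=1$. Then $\mathrm{REV}\ge1$, and the first and second derivatives of $F_i$ lie in $[-1,1]$. Values and derivatives can be estimated to any inverse-polynomial accuracy by sampling. In this section $\delta=\varepsilon/4$.

**Lemma 6.** *In polynomial time one can find $x\in Q$ such that, with probability at least $1-\delta$,*

$$\sum_i\min\{F_i(x_i),\rho B_i\}\ge\rho\,\mathrm{REV}-\delta.$$

*Proof:* Start at $x=0$ and perform $J=\lceil m(\nu^2+1)/\delta\rceil$ steps. In each step, maximize $\sum_ir_i$ subject to

$$u\in Q,\qquad0\le r_i\le B_i,\qquad r_i\le F_i(x_i)+u_i\cdot\nabla F_i(x_i),$$

and add $u/J$ to $x$. The final $x$ is an average of points of $Q$. In the last constraint we use sampled estimates, chosen so that the right side is overestimated by between $0$ and $1/J$ for every $u\in Q$. With polynomially many samples, this holds in all steps with probability at least $1-\delta$.

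For every set $O$, we have $f_i(O)\le F_i(x_i)+\sum_{s\in O}\partial_sF_i(x_i)$. So each linear program has value at least REV. By Taylor's theorem, the value of $F_i$ after a step is at least

$$(1-1/J)\,F_i(x_i)+r_i/J-(\nu^2+1)/J^2.$$

Unrolling this recurrence gives $F_i(x_i)\ge\rho\,\bar r_i-\delta/m$ at the end. Here $\bar r_i$ is a weighted average of the values $r_i$, with weights that do not depend on $i$. Thus $\bar r_i\le B_i$ and $\sum_i\bar r_i\ge\mathrm{REV}$, and the claim follows. $\square$

> **Algorithm 3: Small-Seeds.**
>
> 1. Compute $x$ by Lemma 6. Add a dummy advertiser $0$ with $f_0(S)=|S|$ on slots, and set $x_{0s}=1-\sum_{i\ge1}x_{is}$.
> 2. While $x$ is not integral, form the bipartite graph of the pairs $(i,s)$ with $0<x_{is}<1$, and do the following.
>    - Take a simple cycle if there is one, and a maximal path otherwise. Write it as $i_0,s_1,i_1,\dots,s_k,i_k$, with $i_k=i_0$ for a cycle.
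>    - Compute positive estimates $\pi_{is}$ of $\partial_sF_i(x_i)$ to accuracy $\xi=\delta/(2m(m+1)\nu)$, with $\pi_{0s}=1$.
>    - Set $\Delta_1=1$ and $\Delta_{j+1}=\Delta_j\,\pi_{i_js_j}/\pi_{i_js_{j+1}}$ for $0<j<k$. Consider the line along which slot $s_j$ passes from $i_{j-1}$ to $i_j$ at rate $\Delta_j$, for all $j$ simultaneously.
>    - Move to one of the two points where this line leaves the unit cube. For a cycle, choose one at which the estimated first-order change of $F_{i_0}$ is nonnegative. For a path, choose randomly so that the expected move is zero.
> 3. Give each real advertiser $i$ the users of its slots. Delete them one at a time while $f_i(S_i)>B_i$.

**Theorem 3.** *Suppose that $f_i(\{v\})\le B_i/e$ for all $i,v$, and let $\varepsilon\in(0,1/2)$. Given value oracles, Algorithm 3 runs in time polynomial in $m$, $n$ and $1/\varepsilon$. Its output always satisfies C1, C2 and $f_i(S_i)\le B_i$ for all $i$. Moreover,*

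$$\mathbb E\,U(\mathcal S)\ge(1-1/e-\varepsilon)\,\mathrm{REV}\ge(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

*Proof:* The coordinates of each slot always sum to one. This gives C1. It also shows that no slot has degree one, so a maximal path in a forest ends at advertisers of degree one. Each move makes a coordinate integral, and integral coordinates never change. There are therefore at most $(m+1)\nu$ moves.

Let $\tau_i$ be the first time at which advertiser $i$ has at most one fractional coordinate. Before $\tau_i$, advertiser $i$ is never an endpoint of a path. So any move that affects it changes two of its coordinates, by amounts $\eta,\eta'\in[-1,1]$ of opposite signs, and has nonnegative estimated first-order effect. If the estimates are accurate, $F_i$ changes by

$$\eta\,\partial_sF_i+\eta'\,\partial_{s'}F_i+\eta\eta'\,\partial_s\partial_{s'}F_i\ge-2\xi.$$

With polynomially many samples, all these estimates are accurate with probability at least $1-\delta$. In that case each $F_i$ falls by at most $\delta/m$ up to time $\tau_i$.

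The dummy's derivatives are exact, so $F_0\ge\nu-K$ always holds at time $\tau_0$. The dummy then has at most one fractional coordinate. Since $\nu-K$ is an integer, it owns at least $\nu-K$ whole slots, which proves C2.

Now condition on the history up to time $\tau_i$ for a real advertiser $i$. Let $A$ be its set of whole slots, and let $F_i^\tau$ be the value of $F_i$ at that time. Its remaining fractional coordinate $s$, if any, lies on no cycle and is therefore a martingale from then on. So $i$ ends step 2 with $A$ or $A\cup\{s\}$, and the expected value of this set is $F_i^\tau$.

- *Case 1: $f_i(A)\le\rho B_i$.* Either outcome has value at most $\rho B_i+B_i/e=B_i$. Step 3 deletes nothing, and the expected utility is $F_i^\tau$.
- *Case 2: $f_i(A)>\rho B_i$.* Each deletion loses at most $B_i/e$. So step 3 ends with a value in $[\rho B_i,B_i]$.

In both cases the conditional expected utility is at least $\min\{F_i^\tau,\rho B_i\}$, which is nonnegative. Combining this with Lemma 6 and $\mathrm{REV}\ge1$,

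$$\mathbb E\,U(\mathcal S)\ge(1-2\delta)(\rho\,\mathrm{REV}-2\delta)\ge(\rho-\varepsilon)\mathrm{REV}.\qquad\square$$

## 6. Conclusion

We have raised the ratio for budgeted social advertising from 1/4 to 0.595 and removed the assumption on budgets. The optimal constant is $1-1/e$ when all attention limits are at least two, and also when no seed is worth more than $1/e$ of a budget. The optimal constant remains open for instances that have both a unit attention limit and a larger seed. The exponent in the running time of Algorithm 2 depends on $\varepsilon$, and finding a practical algorithm with the same guarantee is a second open problem.
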